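# On Minimax Exponents for the Central Discriminant Subspace with Categorical and Ordinal Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** To predict a categorical or ordinal response, one needs only the directions on which the Bayes rule depends. They span the central discriminant subspace. We study how fast this subspace can be estimated when the class probabilities may depend on all $p$ predictors. We take $p$ fixed and the dimension $d$ of the subspace known. We assume that the decision boundary has Hölder smoothness $s>1$, that its normals span the subspace, and that the regret grows linearly away from it. Up to logarithmic factors, we determine the minimax rate in two settings. If the joint density also has smoothness $s$, with $s\le 2$, the rate is $n^{-s/(2s+1)}+n^{-s^2/(2s+d)}$. Two derivatives therefore give $n^{-2/5}$ for $d\le 6$ and $n^{-4/(d+4)}$ beyond. If the joint density is only bounded or Lipschitz, the rate is $n^{-s/(3s+d-1)}$, the rate at which the whole boundary can be estimated. The second rate persists in ordinal logit and probit models with known cutpoints, uniform predictors and an arbitrary bounded scale function.

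## 1 Introduction

The Outer Product of Canonical Gradients (OPCG) of Quach and Li (2021) carries the forward regression methods of Xia et al. (2002) over to categorical and ordinal responses. It recovers every direction on which the class probabilities depend. In applications, including theirs, a reduction is judged by the error of the classifier built on it, and many of those directions may be useless for that purpose. This paper asks how accurately the useful ones can be estimated.

Let $X\in\mathbb R^p$ and $Y\in\{1,\ldots,m_0\}$. The *central subspace* $\mathscr S_{Y|X}$ is the smallest $\mathrm{span}(\beta)$ such that $Y$ and $X$ are independent given $\beta^\top X$. Given a loss $\ell$, a weaker requirement is that the Bayes rule
$$
x\mapsto \arg\min_k E\{\ell(Y,k)\mid X=x\}
$$
be a function of $\beta^\top x$. For the zero-one loss, Cook and Yin (2001) called the smallest such span the *Central Discriminant Subspace (CDS)*. We use the same name for an ordinal response under absolute loss. The CDS can be a line while $\mathscr S_{Y|X}=\mathbb R^p$.

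In this paper we find the minimax exponent for estimating a CDS of known dimension $d$. The boundary is assumed to be smooth of order $s>1$ and nondegenerate, and the regret is assumed to grow linearly away from it (Assumptions 1 and 2). Up to powers of $\log n$, the rates are as follows.

| Joint density of $(X,Y)$ | Minimax rate |
|---|---|
| smoothness $s$, with $1<s\le2$ | $n^{-s/(2s+1)}+n^{-s^2/(2s+d)}$ |
| smoothness $s$, with $s>2$ and $d\le 2s+2$ | $n^{-s/(2s+1)}$ |
| bounded, or Lipschitz | $n^{-s/(3s+d-1)}$ |

The constants depend on $p$, but the exponents do not. The first line has a phase transition at $d=s(2s-1)$. For twice differentiable joint densities, which Quach and Li assume, it occurs at $d=6$. Their bound for the central subspace is at best of order $(\log n/n)^{1/(p+4)}$.

The closest earlier results concern flat boundaries, that is, $d=1$. The maximum score estimator of Manski (1975), extended to ordinal responses by Lee (1992), has rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992, 1993) showed that smoothness improves this to $n^{-s/(2s+1)}$ and no further. Given enough smoothness, rates of this type also hold in partially linear binary models (Krief, 2014) and for integrals over level sets (Chen and Gao, 2025). Estimation of the whole boundary was studied by Mammen and Tsybakov (1999) and Tsybakov (2004), and our upper bound in the third line adapts their argument. Root-$n$ results for the central and central mean subspaces (Dalalyan et al., 2008; Ma and Zhu, 2013) require the entire regression function to be reducible, and do not apply to the CDS.

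We know of no earlier minimax result for the CDS with $d\ge2$. Our two main contributions are a lower bound that produces the terms depending on $d$, and an estimator that attains the first line for every $d$.

Section 2 gives the model and two estimators, and Section 3 specializes the model to the two types of response. Section 4 treats Fisher consistency, Section 5 the convergence rates, and Section 6 the lower bounds. Section 7 concludes. The proofs are in the Supplementary Material that follows it.

## 2 Decision Boundaries and Two Estimators

### 2.1 A model for the Bayes rule

Fix $1\le d<p$ and $m_0\ge2$. We observe $n$ independent copies of $(X,Y)$, with $X\in\Omega=[-1,1]^p$ and joint density $f_y(x)$. Put $f=\sum_yf_y$. The loss $\ell(y,k)$ is either $1\{y\ne k\}$ or $|y-k|$. The risk density and the regret of the decision $k$ are
$$
R_k(x)=\sum_y\ell(y,k)f_y(x),\qquad D_k(x)=R_k(x)-\min_jR_j(x).
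$$
A rule $x\mapsto\phi(B^\top x)$ has excess risk $\mathcal E(B,\phi)=\int_\Omega D_{\phi(B^\top x)}(x)\,dx$.

The matrices $B$ and $\beta$ have orthonormal columns, and are $p\times d$ unless stated otherwise. Write $\Pi_B=I_p-BB^\top$ and, in operator norm,
$$
\mathrm{dist}(B,\beta)=\|BB^\top-\beta\beta^\top\|=\|\Pi_B\beta\|.
$$
The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s+1-\lceil s\rceil$ of the highest ones. Thus $C^1$ means Lipschitz. We let $C^0$ mean bounded and measurable. Throughout, $s>1$ and $\bar s=\min(s,2)$.

**Assumption 1.** There are a matrix $\beta$ and scores $g_1,\ldots,g_{m_0}$ on $\{u\in\mathbb R^d:|u|\le2p\}$, with $\|g_k\|_{C^s}\le L$, whose gaps $G_k=\max_jg_j-g_k$ satisfy
$$
L^{-1}G_k(\beta^\top x)\le D_k(x)\le L\,G_k(\beta^\top x)\qquad\text{for all }k\text{ and }x\in\Omega.
$$

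**Assumption 2.**

(a) If $k\ne l$, then $|\nabla(g_k-g_l)|\ge1/L$ wherever $G_k$ and $G_l$ are both at most $1/L$.

(b) There are points $u_1,\ldots,u_d$ with $|u_i|\le1/4$ such that two gaps $G_{k_i},G_{l_i}$ vanish at $u_i$ and the others are at least $1/L$. The normals $\nu_i=\nabla(g_{k_i}-g_{l_i})(u_i)$ satisfy $\sum_i\nu_i\nu_i^\top\succeq I_d/L$.

**Assumption 3.** $\|f_y\|_{C^r(\Omega)}\le L$ for every $y$.

Let $\mathcal P(r,s)$ be the class of distributions satisfying the three assumptions, where $0\le r\le s$. The Bayes rule picks the largest score. Assumption 1 fixes the regret only up to a bounded factor, which may depend on all of $x$. Assumption 2(b) plays the role of the eigenvalue condition for an outer product of gradients.

The positive constants $c,C$ depend only on $(p,d,m_0,r,s,L)$. The estimators may use these quantities.

### 2.2 Minimum Empirical Risk Estimator

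**Lemma 2.1.** For $0<\epsilon<1/2$ there is a finite family $\mathcal F_\epsilon$ of pairs $(B,\phi)$ with
$$
\log|\mathcal F_\epsilon|\le C\{\epsilon^{-(d-1)/s}+\log(1/\epsilon)\}
$$
such that, under each $P\in\mathcal P(0,s)$, some member has excess risk at most $C\epsilon^2$.

Take $\epsilon=n^{-s/(3s+d-1)}$ and minimize $\sum_i\ell\{Y_i,\phi(B^\top X_i)\}$ over $\mathcal F_\epsilon$. We denote the resulting matrix by $\hat\beta_{\rm mer}$.

### 2.3 Boundary Wronskian Estimator

Now let $r=s$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one for $|x|\le3/4$ and zero for $|x|\ge7/8$. The projection of a function $F$ along $B$ is
$$
F^B(u)=\int_{\mathrm{span}(B)^\perp}(\chi F)(Bu+w)\,dw,\qquad u\in\mathbb R^d.
$$
For $k<l$ define a scalar and a vector function by
$$
M_{kl}=(R_l-R_k)^B,\qquad V_{kl}=\{(R_l-R_k)\,\Pi_Bx\}^B.
$$
If $B=\beta$, both vanish on the boundary between $k$ and $l$. When two functions share a zero, their Wronskian vanishes there to a higher order than they do. A rough location of the boundary is therefore enough to test whether $B$ is correct.

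Given pilot estimates $\tilde R_j$ of $R_j^B$, a width $\tau$ and a small constant $c_1$, put
$$
\omega_{kl}(u)=\tau^{-1}1\{|u|\le1/2,\ |\tilde R_k-\tilde R_l|\le3\tau,\ \tilde R_j-\tilde R_k\ge c_1\text{ for all }j\ne k,l\},
$$
$$
T(B)=\sum_{k<l}\int\omega_{kl}\Big(V_{kl}\frac{\partial M_{kl}}{\partial u^\top}-M_{kl}\frac{\partial V_{kl}}{\partial u^\top}\Big)du\in\mathbb R^{p\times d}.\tag{1}
$$

Each function projected above has the form $\sum_y\xi(x,y)f_y(x)$ with $\xi$ known and bounded. On a subsample $I$, we estimate its projection with bandwidth $a$ by
$$
|I|^{-1}\sum_{i\in I}\xi(X_i,Y_i)\chi(X_i)K_a(u-B^\top X_i),\qquad K_a(u)=a^{-d}K(u/a).\tag{2}
$$
The kernel $K$ is smooth and compactly supported, has integral one, and has vanishing moments of orders $1,\ldots,\lceil s\rceil-1$. The tuning parameters are
$$
\kappa=\min\Big(\frac{s}{2s+1},\frac{s\bar s}{2s+d}\Big),\quad J_n=\lceil\log^2n\rceil,\quad N=\Big\lfloor\frac n{4J_n}\Big\rfloor,\quad\rho=N^{-\kappa},\quad\tau=\rho^{1/\bar s},\quad h=\tau^{1/s}.
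$$

Every entry of (1) is a signed sum of integrals $\int\omega F\,\partial_jH$, where $F$ and $H$ are $M_{kl}$ or coordinates of $V_{kl}$. Compute $\hat F_a$ and $\hat H_b$ by (2) on two disjoint subsamples of size $N$. Define the increments
$$
\hat F_{[h]}=\hat F_h,\qquad \hat F_{[a]}=\hat F_a-\hat F_{2a}\quad(a=h/2,h/4,\ldots),
$$
$$
\hat H_{(1)}=\hat H_1,\qquad \hat H_{(b)}=\hat H_b-\hat H_{2b}\quad(b=1/2,1/4,\ldots).
$$
We estimate the integral by
$$
\sum_{(a,b):\ a^sb^{s-1}\ge\rho}\ \int\omega\,\hat F_{[a]}\,\partial_j\hat H_{(b)}.\tag{3}
$$
Truncations of this hyperbolic type were used for other functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008).

**Algorithm 1: The Boundary Wronskian Estimator**

1. For each $B$ in a fixed minimal $\rho$-net of the orthonormal $p\times d$ matrices, compute $\tilde R_j$ by (2) from the first half of the sample. Use the bandwidth $c_2h$, with $c_2$ a small constant. Form the weights $\omega_{kl}$.
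2. From the second half, form $J_n$ disjoint pairs of subsamples of size $N$. Apply (3) to each pair to obtain $\hat T_1(B),\ldots,\hat T_{J_n}(B)$.
3. Among the net points with $\mathrm{dist}(B,\hat\beta_{\rm mer})\le1/\log n$, let $\hat\beta_{\rm bw}$ minimize the median of $\|\hat T_1(B)\|,\ldots,\|\hat T_{J_n}(B)\|$.

## 3 Categorical and Ordinal Categorical Responses

In both examples below, $f$ and a scale function $\sigma$ are bounded above and away from zero.

### 3.1 Categorical Response

Under the zero-one loss, $D_k=\max_jf_j-f_k$. Consider the multivariate logit model
$$
P(Y=k\mid X=x)\propto e^{\theta_k(x)},\qquad\theta_k(x)=g_k(\beta^\top x)/\sigma(x).
$$
Then $D_k=(\max_jf_j)(1-e^{-G_k/\sigma})$, so Assumption 1 holds for $C^s$ scores. The canonical gradients contain multiples of $\nabla\sigma$, and they may span $\mathbb R^p$. On the boundary between $k$ and $l$, however, $\nabla(\theta_k-\theta_l)=\beta\nabla(g_k-g_l)/\sigma$. The CDS is thus spanned by contrasts of canonical gradients taken on the boundary.

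### 3.2 Ordinal Response

Under the absolute loss,
$$
R_j-R_{j+1}=f(x)\{2P(Y>j\mid X=x)-1\},\tag{4}
$$
and the Bayes rule is the conditional median. Unlike the central subspace, the CDS now depends on the order of the categories.

Suppose that $Y$ arises by cutting a latent response $Y^*=\mu(X)+\sigma(X)\varepsilon$ at $\alpha_1<\cdots<\alpha_{m_0-1}$, with $\varepsilon$ independent of $X$. Then
$$
P(Y>j\mid X=x)=F_0[\{\mu(x)-\alpha_j\}/\sigma(x)],\tag{5}
$$
where $F_0$ is the distribution function of $-\varepsilon$. Assume that $F_0(0)=1/2$, that $F_0'$ is positive and continuous, and that $\mu(x)=g(\beta^\top x)$ with $g\in C^s$.

The difference (4) has the sign and the order of magnitude of $g-\alpha_j$. So Assumption 1 holds with $g_k=\sum_{j<k}(g-\alpha_j)$. If Assumption 2 also holds and $E\varepsilon=0$, the CDS is the central mean subspace of $Y^*$ (Cook and Li, 2002). This is the subspace that the methods of Xia et al. (2002) would target if $Y^*$ were observed.

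## 4 Fisher Consistency

The first result shows that $\mathrm{span}(\beta)$ is the CDS, and that a good rule must nearly contain it.

**Proposition 4.1.** Under Assumptions 1 and 2, let $B$ have any number of columns, let $\phi$ be measurable, and let $v$ be the volume of $\{x\in\Omega:D_{\phi(B^\top x)}(x)>0\}$. Then
$$
\|\Pi_B\beta\|\le Cv,\qquad v\le C\,\mathcal E(B,\phi)^{1/2}.
$$

The next result shows that a pilot error $\tau$ enters (1) only through $\tau^{\bar s}$.

**Theorem 4.1.** Let $P\in\mathcal P(s,s)$ and $\delta=\mathrm{dist}(B,\beta)$. Suppose that $|\tilde R_j-R_j^B|\le\tau$ on $\{|u|\le1/2\}$ for all $j$. If $c_1$, and then $\delta+\tau$, are small enough, the following hold.

(a) $c\delta-C\tau^{\bar s}\le\|T(B)\|\le C(\delta+\tau^{\bar s})$.

(b) We have $|M_{kl}|+|V_{kl}|\le C(\tau+\delta)$ wherever $\omega_{kl}>0$. The integral of $\omega_{kl}$ over any ball of radius $\epsilon$ is at most $C\epsilon^{d-1}$.

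## 5 Consistency and Convergence Rate

**Theorem 5.1.** With probability tending to one, uniformly over $\mathcal P(0,s)$,
$$
\mathrm{dist}(\hat\beta_{\rm mer},\beta)\le C\{n^{-s/(3s+d-1)}+(\log n/n)^{1/3}\}.
$$
The same bound holds for the volume on which the fitted rule differs from the Bayes rule.

**Theorem 5.2.** With probability tending to one, uniformly over $\mathcal P(s,s)$,
$$
\mathrm{dist}(\hat\beta_{\rm bw},\beta)\le C\{n^{-s/(2s+1)}+n^{-s\bar s/(2s+d)}\}\log^3n.
$$

## 6 Minimax Lower Bounds

One might hope that the errors made along the boundary average out when only a finite-dimensional parameter is wanted. The next theorem limits this effect.

**Theorem 6.1.** Let $s>1$ and $1\le r\le s$, and let $L$ be large enough in terms of $(p,m_0,r,s)$. Put
$$
\tau_n=n^{-1/\{2+1/r+(d-1)/s\}}.
$$
For either loss, all large $n$ and every estimator $\hat\beta$,
$$
\sup_{P\in\mathcal P(r,s)}P\Big[\mathrm{dist}(\hat\beta,\beta)\ge c\,n^{-r/(2r+1)}+c\Big(\frac{\tau_n}{\log n\,\log\log n}\Big)^r\Big]\ge\frac13.\tag{6}
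$$
This remains true if $X$ is known to be uniform on $\Omega$.

The first term is the bound of Horowitz (1993). For the second, we displace the boundary by a random function of size $\tau_n$. We then add to the class probabilities a ripple that runs parallel to the boundary, with a period slightly shorter than $\tau_n$. Smoothness allows the amplitude to be the $r$th power of the period. The sign of the ripple tilts the subspace, and the displacement hides that sign.

Taking $r=s$ and $r=1$ in (6) gives the main result.

**Corollary 6.1.** Let $L$ be large enough. Up to powers of $\log n$, the minimax rate over $\mathcal P(r,s)$ is

(a) $n^{-s/(2s+1)}+n^{-s^2/(2s+d)}$ if $1<r=s\le2$;

(b) $n^{-s/(2s+1)}$ if $r=s>2$ and $d\le2s+2$;

(c) $n^{-s/(3s+d-1)}$ if $0\le r\le1<s$.

In model (5) the categories share a single location and a single scale. When the scale is not smooth, this structure does not improve the exponent.

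**Theorem 6.2.** Fix $m_0\ge2$ and the cutpoints. Let $F_0$ be a logistic, normal or Gumbel distribution function (of either orientation) with median zero. Under absolute loss, consider the members of $\mathcal P(0,s)$ that satisfy (5) with $X$ uniform, $\mu=g(\beta^\top x)$, $\|g\|_{C^s}\le L$ and $1/2\le\sigma\le1$. For $L$ large enough, the bound (6) with $r=1$ holds over this subfamily. Here $L$ and $c$ may depend on $F_0$ and the cutpoints.

## 7 Conclusion

Under Assumptions 1–3, the directions needed for prediction can be estimated with an exponent free of $p$, but not at the root-$n$ rate. With a twice differentiable joint density, the unknown shape of the boundary costs at most logarithms up to $d=6$, and a power of $n$ afterwards. With a rough density, it costs a power of $n$ from $d=2$ on.

Our bounds do not determine the logarithmic factors. They also leave the exponent open in general for $1<r<s$, and for $r=s>2$ with $d>2s+2$. The estimators search over nets and use $d$, $s$ and $L$. We make no claim about their computational cost or their performance in small samples.

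## Supplementary Material: Proofs

### S1 Proofs of Proposition 4.1, Lemma 2.1 and Theorem 5.1

Let $G_*$ be the difference between the two largest scores, and let $U=[-\sqrt p,\sqrt p]^d$. We first show that, for fixed $A$ and $\epsilon\le1$,
$$
\{u\in U:G_*(u)\le A\epsilon\}\text{ meets at most }C_A\,\epsilon^{1-d}\text{ cubes of a grid of side }\epsilon.\tag{7}
$$
It suffices to treat small $\epsilon$. Cover $U$ by boxes of a small fixed side. Suppose a box meets $\{G_k\le A\epsilon,\ G_l\le A\epsilon\}$. By Assumption 2(a) and $s>1$, one partial derivative of $g_k-g_l$ has absolute value at least $c$ on the doubled box. Within the box, each column of grid cubes along that axis then has boundedly many cubes meeting $\{|g_k-g_l|\le A\epsilon\}$. This proves (7). In particular,
$$
\mathrm{vol}\{x\in\Omega:G_*(\beta^\top x)\le\epsilon\}\le C\epsilon,\tag{8}
$$
and the Bayes rule is unique almost everywhere.

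**Proof of Proposition 4.1.** By Assumption 1 and (8), $\mathcal E\ge L^{-1}\epsilon(v-C\epsilon)$ for every $\epsilon>0$. Hence $\mathcal E\ge cv^2$.

Put $\eta_i=g_{k_i}-g_{l_i}$. Let $\psi_i\ge0$ be a smooth bump of small fixed radius $\epsilon_0$ centered at $\beta u_i$. On its support the Bayes rule is $k_i$ or $l_i$, according to the sign of $\eta_i(\beta^\top x)$. The divergence theorem gives
$$
v_i:=-\int1\{\eta_i(\beta^\top x)>0\}\nabla\psi_i\,dx=\int_{\eta_i(\beta^\top x)=0}\psi_i\frac{\beta\nabla\eta_i}{|\nabla\eta_i|}\,dS=a_i\beta\bar\nu_i.
$$
Here $a_i\ge c$, and $\bar\nu_i$ is an average of $\nabla\eta_i$ that lies within $C\epsilon_0^{\bar s-1}$ of $\nu_i$. For small $\epsilon_0$, Assumption 2(b) yields $\sum_iv_iv_i^\top\succeq c\beta\beta^\top$.

The vector $-\int1\{\phi(B^\top x)=k_i\}\nabla\psi_i\,dx$ lies in $\mathrm{span}(B)$, because the indicator is constant in the orthogonal directions. It differs from $v_i$ by at most $Cv$. Thus $|\Pi_Bv_i|\le Cv$ for all $i$, and $\|\Pi_B\beta\|\le Cv$. ∎

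**Proof of Lemma 2.1.** We use the coding argument of Kolmogorov and Tikhomirov (1959) near the boundary only. Subdivide $U$ dyadically, down to the first level $j_0$ with $2^{-j_0s}\le\epsilon$. Call a closed cube active if it meets $\{G_*=0\}$. By (7), level $j$ has at most $C2^{j(d-1)}$ active cubes. On an inactive cube a single score is the largest throughout.

For each active cube of level $j\le j_0$, record the derivatives $\partial^\alpha g_k$ with $|\alpha|<s$ at its center, rounded to multiples of $2^{-j(s-|\alpha|)}$. If $j<j_0$, also record which children are active and the best label on the other children. By Taylor's theorem, the entry of a cube has boundedly many possible values given that of its parent. The logarithm of the number of records is therefore at most $C\sum_{j\le j_0}2^{j(d-1)}$.

A record defines a rule $\phi$. It uses the recorded labels on inactive cubes, and the largest rounded Taylor polynomial on the active cubes of level $j_0$. Then $G_{\phi(u)}(u)\le C\epsilon$ on $U$.

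Let $\mathcal F_\epsilon$ combine all these rules with a minimal $\epsilon$-net of matrices. If $\|B-\beta\|\le\epsilon$, then $G_{\phi(B^\top x)}(\beta^\top x)\le C\epsilon$. The rule thus has regret at most $C\epsilon$, and it errs only where $G_*\le C\epsilon$. By (8), its excess risk is at most $C\epsilon^2$. ∎

**Proof of Theorem 5.1.** The loss of a rule minus that of the Bayes rule is bounded. By Proposition 4.1, its variance is at most $Cv\le C\mathcal E^{1/2}$. Let $\hat{\mathcal E}$ be its sample mean and $t=n^{-1}\log(n|\mathcal F_\epsilon|)$. By Bernstein's inequality, with probability at least $1-2/n$, all members of $\mathcal F_\epsilon$ satisfy
$$
|\hat{\mathcal E}-\mathcal E|\le C(\mathcal E^{1/4}t^{1/2}+t)\le\mathcal E/2+Ct^{2/3}.
$$
The minimizer therefore has $\mathcal E\le C(\epsilon^2+t^{2/3})$. Since $t\le C(\epsilon^3+\log n/n)$, Proposition 4.1 completes the proof. ∎

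### S2 Proof of Theorem 4.1

After rotating the columns of $\beta$ and the argument of the scores, we may assume $\|B-\beta\|\le C\delta$. Put $e=\tau+\delta$.

*Step 1: locating the weights.* Let $|u|\le1/2$. On the support of $\chi$ we have $|\beta^\top(Bu+w)-u|\le C\delta$, and $\chi(Bu+w)=1$ for $|w|\le1/2$. Integrating Assumption 1 over $w$ gives
$$
cG_j(u)-C\delta\le R_j^B(u)-\min_iR_i^B(u)\le CG_j(u)+C\delta.\tag{9}
$$
Consequently, wherever $\omega_{kl}>0$,
$$
G_k(u)\le Ce,\qquad G_l(u)\le Ce,\qquad G_j(u)\ge c\quad(j\ne k,l).\tag{10}
$$

*Step 2: expanding the Wronskian.* Fix any $u$ with $|u|\le1/2$ that satisfies (10). Put $\eta=g_k-g_l$ and $\Delta=R_l-R_k$, and drop the subscripts of $M$ and $V$. By Assumption 2(a), $\eta$ has a zero $u_0$ with $|u_0-u|\le Ce$. Let $\nu=\nabla\eta(u_0)$, so that $|\nu|\ge c$.

Near $u$ the largest score is $g_k$ or $g_l$. By Assumption 1, for $\beta^\top x$ near $u$, the function $\Delta(x)$ is $\eta(\beta^\top x)$ times a factor in $[1/L,L]$.

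For $x=Bu+w$ in the support of $\chi$, put $x_0=\beta u_0+\Pi_\beta x$. Then $|x-x_0|\le Ce$, $\Delta(x_0)=0$, and $\nabla\Delta(x_0)=a(w)\beta\nu$ with $1/L\le a(w)\le L$. Let $t=\nu^\top(\beta^\top Bu-u_0)$, which is $O(e)$ and does not depend on $w$. Taylor's theorem gives
$$
\Delta(x)=a(w)(t+w^\top\beta\nu)+O(e^{\bar s}),\qquad B^\top\nabla(\chi\Delta)(x)=\chi(x)a(w)\nu+O(e^{\bar s-1}).
$$
Let $a_0=\int\chi a\,dw$, $a_1=\int\chi a\,w\,dw$ and $a_2=\int\chi a\,ww^\top dw$. Then
$$
M=a_0t+a_1^\top\beta\nu+O(e^{\bar s}),\qquad V=a_1t+a_2\beta\nu+O(e^{\bar s}),
$$
$$
\frac{\partial M}{\partial u^\top}=a_0\nu^\top+O(e^{\bar s-1}),\qquad\frac{\partial V}{\partial u^\top}=a_1\nu^\top+O(e^{\bar s-1}).
$$
Since $w^\top\beta=O(\delta)$, we obtain $|M|+|V|\le Ce$. We also obtain $|\nabla M|\ge c$. The terms containing $t$ cancel in the Wronskian, and
$$
V\frac{\partial M}{\partial u^\top}-M\frac{\partial V}{\partial u^\top}=\Sigma\,\beta\nu\nu^\top+O(e^{\bar s}),\qquad\Sigma=a_0a_2-a_1a_1^\top.\tag{11}
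$$
The matrix $\Sigma/a_0^2$ is the covariance of $w$ under the density $\chi a/a_0$. Hence $c\Pi_B\preceq\Sigma\preceq C\Pi_B$.

*Step 3: upper bounds.* Where $\omega_{kl}>0$, we have $|M|\le5\tau$ and $|\nabla M|\ge c$. Also $\|M\|_{C^s}\le C$. On a small ball that meets this set, $M$ therefore has slope at least $c/2$ in one direction. Within the ball, each line in that direction meets the set in length at most $C\tau$. This proves (b) for small balls, and a covering proves it for all balls. In particular $\int\omega_{kl}\le C$, and (11) gives the upper bound in (a).

*Step 4: lower bound.* The point $u_i$ satisfies (10) for the pair $\{k_i,l_i\}$. So $|M(u_i)|\le Ce$ and $|\nabla M(u_i)|\ge c$. Fix a small radius $\epsilon_0$, and let $e$ be much smaller. Every line parallel to $\nabla M(u_i)$ that passes within $c\epsilon_0$ of $u_i$ contains a zero of $M$ within $\epsilon_0/2$ of $u_i$. The ball of radius $\epsilon_0$ about $u_i$ therefore contains a set of volume at least $c\tau$ on which $|M|\le\tau$.

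By (9), the weight equals $1/\tau$ on this set if $c_1$ is small. On the same set $\nu$ is within $C\epsilon_0^{\bar s-1}$ of $\pm\nu_i$. Using $T=\Pi_BT$, (11) and Assumption 2(b), we find
$$
\mathrm{tr}\{(\Pi_B\beta)^\top T\}\ge c\sum_{k<l}\int\omega_{kl}|\Pi_B\beta\nu|^2-C\delta e^{\bar s}\ge c\delta^2-C\delta e^{\bar s}.
$$
The left side is at most $d\delta\|T\|$. Since $\bar s>1$ and $\delta$ is small, the lower bound in (a) follows. ∎

### S3 Proof of Theorem 5.2

The definition of $\kappa$ gives
$$
N\rho^{2+1/s}\ge1,\qquad Nh^{2s+d}\ge1,\qquad N^2\rho^{(4s+d+1)/(2s-1)}\ge1.\tag{12}
$$
For the third inequality, add $\kappa(2s+1)\le s$ and $\kappa(2s+d)\le s\bar s$, and note that $s+s\bar s\le4s-2$ for all $s\ge1$.

*Step 1: the pilot.* All the projections are bounded in $C^s$. So the bias of $\tilde R_j$ is at most $\tau/2$ when $c_2$ is small. By Bernstein's inequality, its stochastic error at a given point exceeds $\tau/4$ with probability at most $2\exp(-cnh^d\tau^2)$. By (12), this is at most $2\exp(-c\log^2n)$.

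The net has polynomial size, and the estimators have polynomially bounded Lipschitz constants. A union bound over the net and a fine grid of $u$ shows that the pilot condition of Theorem 4.1 holds at all net points, with probability tending to one. We condition on such a first half, and fix $B$ with $\delta\le2/\log n$.

*Step 2: bias of (3).* Let $F_{[a]}$ and $H_{(b)}$ be the means of the increments, and put $A=1+\delta/\tau$. Where $\omega>0$,
$$
|F_{[a]}|\le CAa^s,\qquad|\partial_jH_{(b)}|\le Cb^{s-1}.
$$
For $a=h$ the first bound uses Theorem 4.1(b). The full double series sums to $\int\omega F\partial_jH$.

For each of the $O(\log n)$ values $a\ge\rho^{1/s}$, the omitted terms form a geometric series with sum at most $CA\rho$. All smaller $a$ together contribute at most $CA\rho$. The bias is therefore at most $CA\rho\log n$.

*Step 3: variance of (3).* Each term of (3) is a two-sample U-statistic. Let $k_a(u)$ be the contribution of one observation to $N\hat F_{[a]}(u)$. Then
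$$
E|k_a(u)k_a(u')|\le Ca^{-d}1\{|u-u'|\le Ca\}.
$$
The corresponding bound for $\partial_j\hat H_{(b)}$ is $Cb^{-d-2}1\{|u-u'|\le Cb\}$. By Theorem 4.1(b),
$$
\iint\omega(u)\omega(u')1\{|u-u'|\le\epsilon\}\,du\,du'\le C\epsilon^{d-1}.
$$
The Hoeffding decomposition now bounds the variance of the $(a,b)$ term by
$$
CA^2\Big\{\frac{b^{2s-2}}{Na}+\frac{a^{2s}}{Nb^3}+\frac1{N^2ab^3\max(a,b)^{d-1}}\Big\}.\tag{13}
$$

We claim that each fraction is at most $\rho^2$. The retained pairs satisfy $a\ge\rho^{1/s}$ and $b\ge b_0:=(\rho/\tau)^{1/(s-1)}\ge\rho^{1/s}$. By (12), the first fraction is at most $1/(N\rho^{1/s})\le\rho^2$. The second is at most $\tau^2/(Nb_0^3)=\rho^2/(Nb_0^{2s+1})\le\rho^2$.

The third fraction increases as $a$ decreases, so we may assume $a^sb^{s-1}=\rho$. It then equals $\rho^2/(N^2\Psi)$, where
$$
\Psi=(ab)^{2s+1}\max(a,b)^{d-1}.
$$
Along this curve, $\log\Psi$ is piecewise linear in $\log a$, with its only break at $a=b$. It suffices to check that point and the two ends, using (12).

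- At $b=1$, $\Psi=\rho^{2+1/s}\ge N^{-1}$.
- At $a=h$, $\Psi\ge h^{2s+d}b_0^{2s+1}\ge N^{-2}$.
- At $a=b$, $\Psi=\rho^{(4s+d+1)/(2s-1)}\ge N^{-2}$.

This proves the claim. There are $O(\log^2n)$ retained pairs, so each $\hat T_j(B)$ has root mean squared error at most $CA\rho\log^2n$.

*Step 4: the minimizer.* By the inequalities of Chebyshev and Hoeffding, the median of the $\|\hat T_j(B)\|$ is within $CA\rho\log^2n$ of $\|T(B)\|$, except with probability $e^{-J_n/8}$. With probability tending to one, this holds at all net points with $\delta\le2/\log n$.

Now $\tau^{\bar s}=\rho$ and $\rho\log^2n/\tau\to0$. By Theorem 4.1(a), the median lies between $c\delta-C\rho\log^2n$ and $C(\delta+\rho\log^2n)$. By Theorem 5.1, with probability tending to one, all candidates in Algorithm 1 have $\delta\le2/\log n$, and one of them has $\delta\le C\rho$. The minimizer therefore has
$$
\delta\le C\rho\log^2n\le Cn^{-\kappa}\log^3n,
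$$
where we used $\kappa<1/2$. ∎

### S4 Proof of Theorem 6.1

We compare two mixtures with nearly equal moments, as in Lepski et al. (1999). Powers of a nuisance rate also appear in the bounds of Koltchinskii and Zhilova (2021) for smooth functionals. Here the tilt must be hidden along the entire boundary, so the local perturbations overlap. We handle the overlap by an erasure argument in the spirit of Polyanskiy and Wu (2020). Aronow and Lopatto (2026) also combine overlapping perturbations with a count of connected components, in a different problem.

*Step 1: a binary submodel.* Let $X$ be uniform on $\Omega$. Write $z=(x_2,\ldots,x_d)$, $w=x_p$ and $t=x_1-|z|^2$. For a small $\theta>0$ and a function $\gamma(z)$, put
$$
\eta_\pm(x)=t-\gamma(z)\mp\theta w,\qquad\beta_\pm=\Big(\frac{e_1\mp\theta e_p}{\sqrt{1+\theta^2}},e_2,\ldots,e_d\Big),
$$
where the $e_j$ are the coordinate vectors. Then $\eta_\pm$ is a function of $\beta_\pm^\top x$, and $\mathrm{dist}(\beta_+,\beta_-)>\theta$.

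For any sufficiently small constant $\epsilon>0$, we shall construct $\gamma$ and functions $\zeta_\pm$ such that
$$
\|\gamma\|_{C^s}\le C,\qquad\|\gamma\|_{C^1}\to0,\qquad\|\zeta_\pm\|_{C^r}\le C,\qquad|\zeta_\pm-\eta_\pm|\le C\epsilon|\eta_\pm|.\tag{14}
$$
Let $Z\in\{-1,1\}$ have conditional mean $c_0\zeta_\pm(X)$. Here $c_0\le1$ is any positive constant small enough that $|c_0t|$ and $|c_0\zeta_\pm|$ are at most $1/2$.

With a fixed probability $\pi_0>0$, set $Y=(3+Z)/2$. Otherwise draw $Y$ from a fixed distribution. This distribution is uniform under the zero-one loss, and is any distribution with mass $1/2$ at the label 1 under the absolute loss.

In both cases $R_1-R_2$ is a constant positive multiple of $\zeta_\pm$, and the regrets of the decisions $k\ge3$ are bounded away from zero. Take $g_1=0$, $g_2(\beta_\pm^\top x)=\eta_\pm(x)$, and $g_k=-1$ for $k\ge3$. By (14), the distribution belongs to $\mathcal P(r,s)$ for large $L$. For Assumption 2(b), use the boundary points above $z=0$ and above $1/8$ times each coordinate vector.

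Since $Y$ is a randomization of $Z$, it suffices to bound the total variation distance between the two laws of $(X_i,Z_i)_{i\le n}$. If this distance is at most $1/3$, possibly after mixing over $\gamma$, then every estimator errs by at least $\theta/2$ with probability at least $1/3$ under some member of the class.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$.

*Step 2: the first term of (6).* Take $\gamma=0$, $W=\theta^{1/r}/\epsilon$ and $\zeta_\pm=t\mp\theta w\chi_0(t/W)$. Then $\zeta_\pm$ vanishes where $\eta_\pm$ does, and $\partial\zeta_\pm/\partial x_1=1+O(\epsilon)$. Its $C^r$ norm is bounded, so (14) holds. The Kullback–Leibler divergence between the two samples is at most $Cn\theta^2W$, which is small for $\theta=cn^{-r/(2r+1)}$.

If $d=1$, the first term of (6) dominates and the proof is complete. From now on $d\ge2$.

*Step 3: the ripple.* Let $J=\lceil4\log n\rceil$ and $H=\sum_{j\le J}1/j$. For a small constant $\epsilon_1$, chosen after $\epsilon$, set
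$$
\tau=\epsilon_1\tau_n,\qquad h=\tau^{1/s},\qquad W=\tau^{1/r}/\epsilon,\qquad b=\tau/(JH),\qquad\theta=\epsilon b^r.
$$
Thus $\theta$ has the order of the second term of (6).

Choose a smooth $\psi\ge0$ supported in $[-1,1]^{d-1}$ whose integer translates sum to one. Put $\psi_v(z)=\psi(z/h-v)$ for $v\in\mathbb Z^{d-1}$. Let the $\lambda_v$ be independent copies of
$$
\lambda=\sum_{j\le J}\frac{U_j}{jH},
$$
where the $U_j$ are independent and uniform on $[-1,1]$. Then $|\lambda|\le1$. Such convolutions go back to Ingham (1934). Define
$$
\gamma=\tau\sum_v\lambda_v\psi_v,\qquad
\zeta_\pm=t-\chi_0(t/W)\Big[\gamma\pm\frac{\theta w}{\cos(\pi\theta w/b)}\cos\frac{\pi(t-\gamma)}b\Big].
$$

We check (14). First, $\|\gamma\|_{C^s}\le C$ and $\|\gamma\|_{C^1}\le C\tau/h\to0$. Next,
$$
\|\zeta_\pm\|_{C^r}\le C\{1+\tau\min(W,h)^{-r}+\theta b^{-r}\}\le C.
$$
Finally, $\zeta_\pm$ vanishes at $t=\gamma\pm\theta w$, and $\partial\zeta_\pm/\partial x_1=1+O(\tau/W+\theta/b)=1+O(\epsilon)$.

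Let $Q$ range over the cubes of the grid $h\mathbb Z^{d-1}$ that meet $[-1,1]^{d-1}$. There are at most $Cn$ of them. Assign observation $i$ to $Q$ if $z_i\in Q$ and $|t_i|\le W$. The law of the other observations depends neither on $\gamma$ nor on the sign.

The number $N_Q$ assigned to $Q$ has mean at most $Cnh^{d-1}W\le C\epsilon_1^2/(\epsilon\tau^2)$. By Chernoff's bound, with probability tending to one,
$$
N_Q\tau^2\le C\epsilon_1^2/\epsilon\quad\text{for every }Q.\tag{15}
$$
The predictors have the same law under both mixtures. We condition on predictors that satisfy (15).

Let $E_0$ refer to independent $Z_i$ with means $c_0t_i$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the associated norms. The variables $\xi_i=Z_i/(1+c_0t_iZ_i)$ are then centered and bounded by 2. The likelihood ratio of the observations assigned to $Q$ is
$$
\Lambda_Q^\pm=\prod_{i\in Q}(1+\xi_i\Delta_i^\pm),\qquad\Delta_i^\pm=c_0\{\zeta_\pm(X_i)-t_i\}.
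$$
It involves only the $\lambda_v$ at the vertices of $Q$.

*Step 4: all moments nearly agree.* We claim that, for every set $S$ of observations,
$$
\Big|E_\lambda\prod_{i\in S}\Delta_i^+-E_\lambda\prod_{i\in S}\Delta_i^-\Big|\le e^{-J}(C\tau)^{|S|}.\tag{16}
$$
Put $\Theta(u)=\min\{J,|u|/(eH)\}$. This function is subadditive and 1-Lipschitz. For complex $u$ we have $|\sin u/u|\le e^{|\mathrm{Im}\,u|}\min(1,1/|u|)$. Hence
$$
|Ee^{\mathrm iu\lambda}|=\prod_{j\le J}\Big|\frac{\sin\{u/(jH)\}}{u/(jH)}\Big|\le\exp\{|\mathrm{Im}\,u|+1-\Theta(u)\},
$$
because $jH/|u|\le1/e$ for each $j\le\Theta(u)$. For real $\omega$ and an integer $a\ge1$, Cauchy's estimate on the circle of radius $a$ about $\omega$ gives
$$
|E\lambda^ae^{\mathrm i\omega\lambda}|\le\exp\{2a+1-\Theta(\omega)\}.\tag{17}
$$
This also holds for $a=0$.

Expand the two products in (16), writing each factor $\cos\{\pi(t_i-\gamma(z_i))/b\}$ as an average of two exponentials. Terms with an even number of ripple factors cancel. What remains is a linear combination of terms $\prod_v\lambda_v^{a_v}e^{\mathrm i\omega_v\lambda_v}$, whose coefficients have total modulus at most $(C\tau)^{|S|}$. Each term involves at most $2^{d-1}|S|$ vertices and has $\sum_va_v\le|S|$. Its frequencies are
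$$
\omega_v=\frac{\pi\tau}b\sum_{i\in S'}\varsigma_i\psi_v(z_i),
$$
with signs $\varsigma_i$ and a subset $S'\subseteq S$ of odd size.

Since $\sum_v\psi_v=1$, the sum $\sum_v\omega_v$ is an odd multiple of $\pi\tau/b=\pi JH$. Therefore $\sum_v\Theta(\omega_v)\ge\Theta(\sum_v\omega_v)=J$. Independence and (17) prove (16).

The products $\prod_{i\in S}\xi_i$ are orthogonal under $E_0$. For any set $\mathcal A$ of cubes, (15) and (16) thus give, when $\epsilon_1$ is small,
$$
\Big\|E_\lambda\prod_{Q\in\mathcal A}\Lambda_Q^+-E_\lambda\prod_{Q\in\mathcal A}\Lambda_Q^-\Big\|_2\le e^{-J}\prod_{Q\in\mathcal A}(1+C\tau^2)^{N_Q/2}\le e^{-J}2^{|\mathcal A|}.\tag{18}
$$

*Step 5: from small sets of cubes to the whole sample.* Let $\underline\Lambda_Q\ge0$ be the infimum of $\Lambda_Q^\pm$ over the $\lambda_v$ and the sign. Put $q_Q=1-E_0\underline\Lambda_Q$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
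$$
\Lambda_Q^\pm\ge1-\Big|\sum_{i\in Q}\xi_i\Delta_i^\pm\Big|-CN_Q\tau^2.
$$
Each $\Delta_i^\pm$ is bounded by $C\tau$. It is also $C\tau$-Lipschitz in the $2^{d-1}$ relevant $\lambda_v$, because $\theta\le b$. Hoeffding's inequality and Dudley's entropy bound show that the expected supremum of the sum is at most $C\tau N_Q^{1/2}$. By (15), all $q_Q$ are at most a constant $q$, which tends to zero with $\epsilon_1$.

Call two cubes adjacent if they share a vertex. For a connected set $\mathcal C$ of cubes, put
$$
\Gamma_{\mathcal C}^\pm=E_\lambda\prod_{Q\in\mathcal C}(\Lambda_Q^\pm-\underline\Lambda_Q).
$$
This function is nonnegative, and $\|\Gamma^\pm_{\mathcal C}\|_1=\prod_{Q\in\mathcal C}q_Q$. Distinct components of a set of cubes involve disjoint sets of $\lambda_v$ and disjoint observations. So the mixture likelihood ratios are
$$
\Lambda^\pm=E_\lambda\prod_Q\Lambda_Q^\pm=\sum_{\mathcal A}\ \prod_{Q\notin\mathcal A}\underline\Lambda_Q\prod_{\mathcal C\text{ a component of }\mathcal A}\Gamma_{\mathcal C}^\pm.
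$$

Change the sign in one component at a time. The difference belonging to $\mathcal C$ then receives the weight $\prod_{Q\in\mathcal A\setminus\mathcal C}q_Q\prod_{Q\notin\mathcal A}(1-q_Q)$. These weights sum to at most one over $\mathcal A\supseteq\mathcal C$. Hence
$$
\|\Lambda^+-\Lambda^-\|_1\le\sum_{\mathcal C\text{ connected}}\|\Gamma_{\mathcal C}^+-\Gamma_{\mathcal C}^-\|_1.
$$
Each summand is at most $2q^{|\mathcal C|}$. Expanding the product that defines $\Gamma^\pm_{\mathcal C}$ and using (18), we see that it is also at most $e^{-J}\sum_{\mathcal A\subseteq\mathcal C}2^{|\mathcal A|}=e^{-J}3^{|\mathcal C|}$. It is therefore at most the geometric mean of these two bounds.

The adjacency graph has bounded degree. So at most $C_d^j$ connected sets of size $j$ contain a given cube, where $C_d$ depends only on $d$. For small $\epsilon_1$ we conclude that
$$
\|\Lambda^+-\Lambda^-\|_1\le Cne^{-J/2}\sum_{j\ge1}C_d^j(3q)^{j/2}\le C/n.
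$$
By Step 1, this gives the second term of (6). ∎

### S5 Proof of Theorem 6.2

Translate $\mu$ and the cutpoints so that $\alpha_1=0$. For $v\in[1,2]$, define
$$
\Phi(\mu,v)=\Big(1,\ \frac{F_0(\mu v)-1/2}\mu,\ F_0\{(\mu-\alpha_2)v\},\ldots,F_0\{(\mu-\alpha_{m_0-1})v\}\Big)^\top,
$$
extended continuously to $\mu=0$. Put $\bar\Phi(\mu)=\int_1^2\Phi(\mu,v)\,dv$.

At $\mu=0$ the coordinates are $1$, $F_0'(0)v$ and the $F_0(-\alpha_jv)$. They are analytic on $(0,\infty)$ and have pairwise different orders of magnitude as $v\to\infty$. So they are linearly independent on $[1,2]$. The Gram matrix $\mathsf G(\mu)=\int_1^2\Phi\Phi^\top dv$ thus has a bounded inverse for small $|\mu|$.

Let $y$ have first coordinate 1 and lie close to $\bar\Phi(0)$, and let $|\mu|$ be small. Then
$$
v\mapsto1+\Phi(\mu,v)^\top\mathsf G(\mu)^{-1}\{y-\bar\Phi(\mu)\}\tag{19}
$$
is a probability density on $[1,2]$, under which $\Phi(\mu,v)$ has mean $y$.

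Use either construction of Section S4 with $r=1$. Take $\mu=c_3\eta_\pm$, with $c_3$ a small constant. Let $y(x)$ be $\bar\Phi(0)$ with its second coordinate multiplied by $\zeta_\pm/\eta_\pm$, where $0/0=1$. By (14), $y(x)$ is close to $\bar\Phi(0)$ when $\epsilon$ is small. If $1/\sigma$ is drawn from (19), the probabilities (5) average to
$$
P(Y>1\mid x)=\tfrac12+\tfrac32F_0'(0)c_3\zeta_\pm(x),\qquad P(Y>j\mid x)=\bar p_j:=\int_1^2F_0(-\alpha_jv)\,dv\quad(j\ge2).
$$
Here $\bar p_2<1/2$, and we set $\bar p_2=0$ if $m_0=2$. This is the model of Step 1 in Section S4, with $\pi_0=1-2\bar p_2$ and $c_0=3F_0'(0)c_3/\pi_0$.

It remains to make $\sigma$ a function of $x$. Cut $\Omega$ into $n^3$ equal slabs, and attach an independent uniform variable on $(0,1)$ to each. Let $1/\sigma(x)$ be the quantile of (19), at the level attached to the slab containing $x$. Every realization is a model (5) with $1/2\le\sigma\le1$. By (4), it belongs to $\mathcal P(0,s)$ with the scores of Section S4.

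With probability $1-O(1/n)$, no two observations share a slab. On that event, the mixture over $\sigma$ gives exactly the law of the labels considered in Section S4. The total variation bounds proved there therefore hold up to an added $O(1/n)$, and (6) follows. ∎
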